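# A note on simultaneous PAC routing without uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiplicity correction needed to make a model router reliable on many subpopulations at once. The restricted conditional PAC router of Zeng and Jing calibrates one threshold per conditioning set and applies the most cautious one at each input. Its calibration slack grows with the VC dimension of the family. We show that this dependence can be removed entirely. With $n$ calibration inputs, a correction for about $\sqrt{n/\delta}$ tests simultaneously protects all sets of mass at least $\delta$ in an arbitrary family, and a correction for order $n$ tests protects all sets of positive mass. Both exponents are sharp for this router. We then determine the exact exponential rate at which the family can grow while a valid algorithm still matches oracle expert usage at a fixed margin. Our router attains this rate without being tuned to the family. For small margins and small $\delta$, Bonferroni calibration needs at least about four times as much data.

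## 1 Introduction

Routing lowers the cost of a large language model by passing some inputs to a cheaper model (Ong et al., 2025). Zeng and Jing (2025) ask that, with high probability over the calibration sample, the resulting loss be controlled on every sufficiently large set in a prespecified family. Their **RC-PAC Router** calibrates a threshold on each set and deploys the lower envelope of these thresholds. Its validity theorem assumes finite VC dimension, because the proof certifies every threshold separately. Yet the envelope ignores an overly liberal threshold wherever another set supplies a lower one. We ask how many of the sets must actually be paid for.

The envelope comes from conformal prediction. Barber et al. (2021, Theorem 3) show that it gives coverage on each set of an arbitrary family, *on average* over the calibration sample. Aldirawi and Guo (2026) give a guarantee of the same averaged type for monotone losses. Such results do not control the worst set for the sample that was drawn. Existing guarantees that do so have errors growing with the size or dimension of the family (Jung et al., 2023; Bairaktari et al., 2025; Duchi, 2025), or use a familywise correction (Angelopoulos et al., 2021; Salem et al., 2026). For two-sided coverage error, dependence on the dimension is unavoidable (Areces et al., 2024).

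In this note, we first prove that the envelope has a simultaneous, one-sided, high-probability guarantee with no complexity term (Theorem 1). The size of the family is replaced by an **effective number of sets**, whose exponent we identify (Theorem 2). We then turn to efficiency, since validity alone can be had by always calling the expert. The same router has near-oracle usage wherever the family is simple (Theorem 3). It also attains, with the exact constant, the **capacity** of the problem over all valid algorithms (Theorem 4), which Bonferroni calibration does not (Proposition 1). Local routing and conformal prediction follow as special cases. Complete proofs appear in the Supplementary Material.

## 2 PAC routing

Let $P$ be a distribution on an input space $\mathcal X$. Write $L(x)=1$ if the fast model exceeds the tolerated loss at $x$, and $L(x)=0$ otherwise. A router $g:\mathcal X\to\{0,1\}$ calls the expert when $g(x)=1$, so its expert usage is $P(g=1)$.

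An uncertainty score $s:\mathcal X\to\mathbb R$ and a family $\mathfrak X$ of measurable sets are fixed in advance. We then observe i.i.d. inputs $X_1,\dots,X_n\sim P$ and their values of $L$. The symbols $\mathbb P$ and $\mathbb E$ refer to this sample. Fix $\alpha,\delta,\gamma\in(0,1)$ and put $v=\alpha(1-\alpha)$. We assume that routers are jointly measurable in the sample and the input, and that suprema over $\mathfrak X$ are measurable. For the routers below this is automatic when $\mathfrak X$ is countable.

**Definition 1** (RCPAC efficiency; Zeng and Jing, 2025). For a calibrated router $\hat g$, let $q_A=P(L=1,\hat g=0\mid A)$. An algorithm is *RCPAC efficient* if, for every $P$,
$$\mathbb P\bigl(q_A\le\alpha\text{ for all }A\in\mathfrak X\text{ with }P(A)\ge\delta\bigr)\ge1-\gamma .$$

Define the counts
$$N(A)=\sum_{i=1}^n\mathbf 1\{X_i\in A\},\qquad K(A,t)=\sum_{i=1}^n\mathbf 1\{X_i\in A,\ L(X_i)=1,\ s(X_i)\le t\},$$
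and the population risk $r(A,t)=P(L=1,\ s\le t\mid A)$.

**Definition 2** (Envelope router). An *acceptance rule* is a set $\mathcal R$ of integer pairs $(k,N)$, $0\le k\le N$, that is closed under decreasing $k$. Its *envelope router* is
$$\hat g(x)=0\iff\bigl(K(A,s(x)),N(A)\bigr)\in\mathcal R\ \text{ for every }A\in\mathfrak X\text{ containing }x .$$

The RC-PAC Router with slack $\eta$ corresponds to $\mathcal R=\{N\ge1,\ k\le(\alpha-\eta)N\}$. It also defers on inputs that lie in no set, which does not affect any $q_A$.

We mainly use the exact binomial test, as in Vovk (2012), with a count filter like that of Barber et al. (2021). Let $F(k;N)=\Pr\{\mathrm{Bin}(N,\alpha)\le k\}$. The **binomial router** with level $\zeta\in(0,1)$ and cutoff $m$ is the envelope router of
$$\mathcal R=\{F(k;N)\le\zeta\}\cup\{N<m\}.$$
Write $\lambda=\log(1/\zeta)$. The *default cutoff*, used unless stated otherwise, is the largest integer $m$ with $\Pr\{\mathrm{Bin}(n,\delta)<m\}\le\zeta$. By Chernoff's bound it satisfies
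$$m\ge n\delta-\sqrt{2n\delta\lambda}.\tag{1}$$

## 3 The effective number of conditioning sets

Our first result places no complexity restriction on the family.

**Theorem 1** (Validity for arbitrary families). *The following hold for every $\mathfrak X$, $s$ and $L$.*

*(a) The RC-PAC Router is RCPAC efficient with*
$$\eta=\sqrt{\frac{3\log(2n/\gamma)}{n\delta}} .$$

*(b) The binomial router is RCPAC efficient if $2\le\lambda\le n\delta v$ and*
$$9\,\zeta\sqrt{\frac{n\lambda}{\delta v}}\le\gamma .$$

*(c) The binomial router with $m=0$ and $\zeta\le\gamma v/(en)$ satisfies, for every $P$,*
$$\mathbb P\bigl(q_A\le\alpha\text{ for all }A\in\mathfrak X\text{ with }P(A)>0\bigr)\ge1-\gamma .$$

*Remark 1.* Part (a) removes the VC dimension and the sample-size condition from the validity guarantee of Zeng and Jing (2025, Theorem 2), using their own router. Parts (b) and (c) have the form of Bonferroni corrections for $9\sqrt{n\lambda/(\delta v)}$ and $en/v$ tests, however large $\mathfrak X$ is. The proof is unchanged if each set uses its own prespecified score.

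*Remark 2.* In a rich family, some calibrated thresholds may be too liberal with probability one. The proof therefore works with inputs. An input in the high-risk tail of a set $A$ goes to the fast model only if $A$ accepts it, which is unlikely whatever the other sets do. Averaging over inputs bounds the mass of these mistakes for all sets together, and a small reserve of risk in each set absorbs it.

The correction cannot be reduced by any power of $n$.

**Theorem 2** (Sharpness of the effective number). *Fix $\alpha$ and $a\in[0,1)$. Let $\delta=\delta_n\to0$ with $\delta_n=n^{-a+o(1)}$, and let $\zeta=n^{-c}$ for a constant $c>0$.*

*(a) If $c>(1+a)/2$, the binomial router is RCPAC efficient for every family, with an error probability $\gamma_n\to0$ that does not depend on the family.*

*(b) If $c<(1+a)/2$, there are instances $(\mathcal X,L,s,\mathfrak X,P)$ with at most $n$ sets, each of mass exactly $\delta_n$, on which the binomial router with any cutoff has $\mathbb P(\max_Aq_A>\alpha)\to1$.*

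*Remark 3.* The effective number of sets is thus $(n/\delta)^{1/2+o(1)}$ in this regime. It corresponds to a leading slack of $\sqrt{v\log(n/\delta)/N(A)}$ on the set $A$. Taking $a$ close to $1$ shows that the exponent of $n$ in Theorem 1(c) is also sharp.

## 4 Expert usage and capacity

For a risk level $\beta$ and a mass level $\delta'>0$, define the oracle router by
$$g^\star_{\beta,\delta'}(x)=0\iff r(A,s(x))\le\beta\ \text{ for every }A\in\mathfrak X\text{ with }x\in A,\ P(A)\ge\delta' .$$
At $(\beta,\delta')=(\alpha,\delta)$ this is the oracle of Zeng and Jing (2025), except that it may also use the fast model at ties and on unconstrained inputs. We first record that dropping the complexity term from the slack preserves the usual efficiency bound.

**Theorem 3** (Near-oracle expert usage). *Let*
$$\Delta=16\sqrt{\frac{d\log(2n+1)+\log(16/\zeta)}{n\delta}}\le\min\{\alpha,1/2\},$$
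*and write $g^\star=g^\star_{\alpha-\Delta,(1-\Delta)\delta}$. If the sets containing $x$ form a class of VC dimension at most $d$, the binomial router satisfies $\mathbb P(\hat g(x)>g^\star(x))\le\zeta$. If this holds for every $x$, then $\mathbb E\,P(\hat g=1)\le P(g^\star=1)+\zeta$.*

*Remark 4.* The argument is standard, and the comparison with a perturbed oracle follows Barber et al. (2021). The router does not use $d$, and the small-set nonactivity assumption of Zeng and Jing (2025) is not needed.

The router also remains useful when $d=\infty$. Since $F$ increases in $k$ and decreases in $N$, it uses the fast model whenever $F(K(\mathcal X,s(x));m)\le\zeta$. For fixed $\delta$ and $\lambda=o(n)$, it therefore never costs more than the marginal threshold router at empirical risk $\alpha\delta-o(1)$.

We next ask how large a family *any* valid algorithm can handle. Fix $0<\beta<\alpha$ and $0<\delta'<\delta$. A *table* is a law $Q$ of a pair $(Y,Z)\in\{0,1\}^2$, where $Y$ records a loss and $Z$ records membership in a set. Put $b(Q)=Q(Z=1)$ and $u(Q)=Q(Y=Z=1)$. The **capacity** $C$ is the minimum of $\mathrm{KL}(Q\|W)$ over pairs of tables such that
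$$
\begin{aligned}
&Q(Y=1)=W(Y=1),\\
&b(Q)\ge\delta\ \text{ and }\ u(Q)\ge\alpha\,b(Q),\\
&b(W)\le\delta'\ \text{ or }\ u(W)\le\beta\,b(W).
\end{aligned}\tag{2}
$$
Here $Q$ describes a set that must be protected, and $W$ describes one that does not constrain the oracle. We have $0<C<\infty$.

**Theorem 4** (Capacity of restricted conditional routing). *Fix $\alpha,\beta,\delta,\delta',\gamma$ and $R>0$.*

*(a) Suppose that $R<C$ and $\log(1/\zeta_n)=o(n)$. There is $c>0$ such that, for all large $n$ and all instances with $|\mathfrak X|\le e^{Rn}$, the binomial router satisfies*
$$P(\hat g=1)\le P(g^\star_{\beta,\delta'}=1)+e^{-cn}$$
*with probability at least $1-e^{-cn}$.*

*(b) Suppose that $R>C$. There are $c_0>0$ and instances with $|\mathfrak X|\le e^{Rn}$ and $g^\star_{\beta,\delta'}\equiv0$ on which every RCPAC efficient algorithm has*
$$\mathbb P\bigl(P(\hat g=1)\ge c_0\bigr)\ge1-\gamma-o(1).$$
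*This includes randomized algorithms, algorithms that know $L$, and routers that are not threshold rules.*

*Remark 5.* The level $\zeta=\gamma/(9n)$ satisfies Theorem 1(b) whenever $n\delta v\ge\log(9n/\gamma)$, and it is allowed in Theorem 4(a). Hence, in the worst case over families of $M$ sets, $(1+o(1))(\log M)/C$ calibration inputs are necessary and sufficient to be valid and to match the oracle. One router achieves this for all $M$, $\beta$ and $\delta'$.

Certifying each set separately does not reach this limit.

**Proposition 1** (Cost of Bonferroni calibration). *Fix $\alpha,\delta,\delta'$, let $\beta\uparrow\alpha$, and put $R_0=\delta(\alpha-\beta)^2/(2v)$. Then*
$$(1-o(1))R_0\le C\le(1+o(1))\frac{R_0}{1-\delta}.$$
*Moreover, there is $C_{\mathrm B}=(1+o(1))R_0/\{4(1-\delta)\}$ with the following property. For fixed $\beta$ close to $\alpha$ and $R>C_{\mathrm B}$, there are instances with $M=\lfloor e^{Rn}\rfloor$ sets and $g^\star_{\beta,\delta'}\equiv0$ on which the binomial router with $\zeta\le\gamma/M$ has $P(\hat g=1)\ge\delta$ with probability tending to one as $n\to\infty$.*

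Bonferroni calibration thus needs at least $4(1-\delta)-o(1)$ times the optimal sample size.

### 4.1 Local guarantees in any dimension

Zeng and Jing (2025) note that shrinking or data-dependent neighborhoods call for further control of class complexity. For validity, Theorem 1 makes this unnecessary.

**Corollary 1** (All balls at once). *Let $\mathfrak X$ consist of all closed balls of a metric space, and suppose that $n\delta v\ge\log(9n/\gamma)$. With probability at least $1-\gamma$, the binomial router with $\zeta=\gamma/(9n)$ has $q_B\le\alpha$ for every ball $B$ with $P(B)\ge\delta$.*

*Remark 6.* The space may be infinite-dimensional, and $\delta$ may be of order $(\log n)/n$. The center and radius may be chosen after calibration. In particular, the guarantee covers every nearest-neighbor ball of mass at least $\delta$.

### 4.2 Conformal special case

Let $(X_i,Y_i)$ be i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, and let $S(x,y)$ be a fixed nonconformity score. Let $\hat\Gamma(x)$ consist of those $y$ for which some $A\in\mathfrak X$ containing $x$ has $N(A)\ge m$ and
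$$F\bigl(\#\{i:X_i\in A,\ S(X_i,Y_i)\ge S(x,y)\};\,N(A)\bigr)>\zeta .$$
This is the construction of Barber et al. (2021) with an adjusted quantile.

**Corollary 2** (Simultaneous training-conditional coverage). *Under the conditions of Theorem 1(b), with probability at least $1-\gamma$,*
$$P\bigl(Y\in\hat\Gamma(X)\mid X\in A\bigr)\ge1-\alpha\quad\text{for all }A\in\mathfrak X\text{ with }P(X\in A)\ge\delta .$$

*Remark 7.* The quantile adjustment has leading order $\sqrt{v\log n/N(A)}$ for every family. For quantile regression over a $d$-dimensional class, Duchi (2025) bounds the coverage shortfall by order $\sqrt{vd\log n/(nP(X\in A))}$. Corollary 2 permits overcoverage, so it is consistent with two-sided lower bounds.

## 5 Conclusion

Taking the most cautious threshold already supplies nearly all of the multiplicity correction that restricted conditional routing needs. What remains depends on the sample size and the mass threshold, and not on the family. The richness of the family still affects expert usage, but paying for it again in the slack wastes data. Removing that second payment gives a router that attains the capacity.

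Two questions remain. Theorem 2 assumes $\delta\to0$, and we have not determined the best exponent for fixed $\delta$. Evaluating the envelope also requires a search over the sets containing an input, and we have not studied the cost of that search.

## Supplementary Material

### S1 A reduction to one set

For an acceptance rule $\mathcal R$, let
$$\varphi(p,r)=\Pr\{(K,N)\in\mathcal R\},\qquad N\sim\mathrm{Bin}(n,p),\quad K\mid N\sim\mathrm{Bin}(N,r).$$
Since $\mathcal R$ is closed under decreasing $k$, the function $\varphi(p,\cdot)$ is nonincreasing.

The next proof bounds a measure of errors through Tonelli's theorem and Markov's inequality, a device also used in Occam's hammer (Blanchard and Fleuret, 2007). The weights are inverse inclusion probabilities, as in Horvitz and Thompson (1952).

**Lemma S1.** *Let $I\subseteq(0,1]$. Suppose that each $p\in I$ admits $h\in(0,\alpha]$ with*
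$$\varphi(p,\alpha-h)\le\gamma ph.\tag{3}$$
*Then, for every family and every $P$, with probability at least $1-\gamma$ the envelope router has $q_A\le\alpha$ for all $A\in\mathfrak X$ with $P(A)\in I$.*

*Proof.* Let $\pi(x)=\mathbb P(\hat g(x)=0)$ and
$$\Psi=\int\frac{\mathbf 1\{\hat g(x)=0\}}{\pi(x)}\,dP(x),$$
with $0/0=0$ and $1/0=\infty$. Tonelli's theorem gives $\mathbb E\Psi=P(\pi>0)\le1$. Hence $\Psi\le1/\gamma$ with probability at least $1-\gamma$. On this single event,
$$P(\hat g=0,\ \pi\le t)\le t/\gamma\qquad\text{for all }t>0.\tag{4}$$

Take any $A\in\mathfrak X$ with $p=P(A)\in I$, and let $h$ satisfy (3). Split $A$ into
$$A_-=\{x\in A:r(A,s(x))\le\alpha-h\},\qquad A_+=A\setminus A_- .$$
The set $\{t:r(A,t)\le\alpha-h\}$ is empty or is an increasing union of intervals $(-\infty,t_k]$ with $r(A,t_k)\le\alpha-h$. By continuity of measure,
$$P(A_-\cap\{L=1\})\le(\alpha-h)p .$$
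For $x\in A_+$, the event $\hat g(x)=0$ requires $A$ to accept at the nonrandom threshold $s(x)$. Therefore
$$\pi(x)\le\varphi\bigl(p,r(A,s(x))\bigr)\le\varphi(p,\alpha-h)\le\gamma ph .$$
By (4), $P(A_+\cap\{\hat g=0\})\le ph$. Adding the two bounds gives $p\,q_A\le\alpha p$. ∎

### S2 Proofs of Theorem 1 and its corollaries

In each part we verify (3).

**Part (a).** If $\eta>\alpha$, the acceptance rule is empty and every $q_A$ is zero. Otherwise take $h=\eta/2$ and $p\ge\delta$. Hoeffding's inequality and $1-e^{-\eta^2/2}\ge\eta^2/3$ give
$$\varphi(p,\alpha-h)\le E\,e^{-N\eta^2/2}\le\exp\{-np(1-e^{-\eta^2/2})\}\le e^{-n\delta\eta^2/3}=\frac{\gamma}{2n}.$$
Also $ph\ge\delta\eta^2/2\ge1/(2n)$, which proves (3).

For the other parts, let $E_\alpha$ denote expectation when $(K,N)$ has parameters $(p,\alpha)$, and let $G=\{F(K;N)\le\zeta\}$. Under these parameters, $G$ has conditional probability at most $\zeta$ given $N$. It is impossible when $N=0$. The likelihood ratio of $(p,\alpha-h)$ to $(p,\alpha)$ is
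$$\Lambda=\Bigl(1-\frac h\alpha\Bigr)^K\Bigl(1+\frac h{1-\alpha}\Bigr)^{N-K}.$$

**Part (b).** For $p\ge\delta$, take $h=\sqrt{v/(np\lambda)}$. Since $\lambda\le npv$, we have $h\le\lambda h\le v\le\min\{\alpha,1-\alpha\}$. The inequalities $1+z\le e^z\le1+z+z^2$ for $|z|\le1$ give
$$\alpha\Bigl(1-\frac h\alpha\Bigr)^\lambda+(1-\alpha)\Bigl(1+\frac h{1-\alpha}\Bigr)^\lambda\le1+\frac{\lambda^2h^2}{v}.$$
Consequently $E_\alpha\Lambda^\lambda\le(1+p\lambda^2h^2/v)^n\le e^\lambda$. By Hölder's inequality,
$$E_\alpha[\Lambda\mathbf 1_G]\le e\,\zeta^{1-1/\lambda}=e^2\zeta .$$
The event $N<m$ has probability at most $\zeta$ because $p\ge\delta$. Thus
$$\varphi(p,\alpha-h)\le(e^2+1)\zeta\le9\zeta\le\gamma\sqrt{\frac{\delta v}{n\lambda}}\le\gamma ph .$$

**Part (c).** For $p>0$, take $h=\min\{\alpha,(1-\alpha)/(np)\}$. Since $\Lambda\le(1+h/(1-\alpha))^N$ and $G$ requires $N\ge1$,
$$\varphi(p,\alpha-h)\le\zeta\left[\Bigl(1+\frac{ph}{1-\alpha}\Bigr)^n-(1-p)^n\right].$$
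Note that $ph/(1-\alpha)\le1/n$. If $h=(1-\alpha)/(np)$, the bracket is at most $e=enph/(1-\alpha)$. If $h=\alpha$, the two bases differ by $p/(1-\alpha)$, so the mean value theorem bounds the bracket by $enp/(1-\alpha)=enph/v$. In both cases $\varphi(p,\alpha-h)\le(en\zeta/v)\,ph\le\gamma ph$. ∎

**Corollaries.** With $\zeta=\gamma/(9n)$ we have $\lambda\ge2$ and
$$9\zeta\sqrt{n\lambda/(\delta v)}=\gamma\sqrt{\lambda/(n\delta v)} .$$
So part (b) gives Corollary 1. For Corollary 2, apply part (b) on $\mathcal X\times\mathcal Y$ with $L\equiv1$, $s=-S$ and the sets $A\times\mathcal Y$. Then $\hat g(x,y)=0$ exactly when $y\notin\hat\Gamma(x)$. ∎

### S3 Proof of Theorem 2

Part (a) follows from Theorem 1(b), since $\lambda=c\log n=o(n\delta)$ and $\zeta\sqrt{n\lambda/\delta}=n^{(1+a)/2-c+o(1)}$.

For part (b), we give each set a small private piece that no other set can protect. We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) in the following form. If $T$ is a sum of independent centered variables bounded by $1$ in absolute value, with total variance $\sigma^2$, then
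$$\Pr(T\ge x\sigma)\ge e^{-(1+o(1))x^2/2}\qquad\text{uniformly as }x\to\infty,\ x/\sigma\to0.\tag{5}$$

*Construction.* Choose $c<c_1<c_2<(1+a)/2$ and put
$$\mu=n\delta,\qquad M=\lceil n^{c_2}\rceil,\qquad w=\sqrt{\delta/n}\,\log n .$$
Then $\mu=n^{1-a+o(1)}$, $Mw\to0$, and $w/\delta=(\log n)/\sqrt\mu\to0$. The input space has two parts.

- There are $M$ private points $x_1,\dots,x_M$. Each has mass $w$, with $L=1$ and $s=1$.
- The remaining mass $1-Mw$ lies on the cube of points $(y,z_1,\dots,z_M)\in\{0,1\}^{M+1}$, with $L=y$ and $s=0$. The coordinates are independent, with $y\sim\mathrm{Bernoulli}(\theta)$ and $z_j\sim\mathrm{Bernoulli}(\rho)$.

Let $A_j=\{z_j=1\}\cup\{x_j\}$, and define $\rho$ and $\theta$ by
$$(1-Mw)\rho=\delta-w,\qquad(\delta-w)\theta+w=\alpha\delta+1/n .$$
Then $\rho\sim\delta$, $\theta\to\alpha$, $P(A_j)=\delta$, and
$$r(A_j,1)=\alpha+\frac1\mu,\qquad r(A_j,0)=\alpha+\frac1\mu-\frac{\log n}{\sqrt\mu}.$$
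Suppose that every set accepts at threshold $0$ and that some $A_j$ accepts at threshold $1$. Then all of $A_j$ goes to the fast model, and $q_{A_j}>\alpha$. We show that both events have probability tending to one. We use only the binomial test, so the cutoff plays no role.

*Acceptance at threshold $0$.* Chernoff's bound and a union bound show that, with probability tending to one,
$$|N(A_j)-\mu|\le\mu^{2/3}\qquad\text{for all }j.\tag{6}$$
Given a value of $N(A_j)$ in this range, Hoeffding's inequality gives
$$K(A_j,0)\le\Bigl(\alpha-\frac{\log n}{2\sqrt\mu}\Bigr)N(A_j)$$
except with probability at most $\exp\{-(1/2+o(1))\log^2n\}$. In that case a second use of Hoeffding's inequality gives
$$F(K(A_j,0);N(A_j))\le\exp\{-(1/2+o(1))\log^2n\}\le\zeta .$$
A union bound over $j$ completes this step.

*Acceptance at threshold $1$.* Let $D_j$ count the observations equal to $x_j$. Let $n_0$ and $n_1$ count the cube observations with $y=0$ and $y=1$. With probability tending to one, the following hold.

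- Both $n_0$ and $n_1$ are within $\sqrt{n/\delta}=o(n)$ of their means. This follows from Chebyshev's inequality and $\delta\to0$.
- Every $D_j$ is within $\sqrt\mu$ of its mean $\sqrt\mu\log n$. This follows from Bernstein's inequality and a union bound.

Condition on any such values of $(n_0,n_1,D_1,\dots,D_M)$. Then
$$T_j:=\alpha N(A_j)-K(A_j,1)=\alpha V_j-(1-\alpha)(U_j+D_j),$$
where all the variables $U_j\sim\mathrm{Bin}(n_1,\rho)$ and $V_j\sim\mathrm{Bin}(n_0,\rho)$ are independent. The unconditional mean of $T_j$ is $-1$. Its conditional mean is therefore $O(\rho\sqrt{n/\delta}+\sqrt\mu)=O(\sqrt\mu)$. Its conditional variance is
$$\rho(1-\rho)\{\alpha^2n_0+(1-\alpha)^2n_1\}=(1+o(1))v\mu .$$

Put $t_n=\sqrt{2c_1v\mu\log n}$. By (5), each event $\{T_j\ge t_n\}$ has conditional probability at least $n^{-c_1+o(1)}$. These events are conditionally independent and $M\ge n^{c_2}$, so one of them occurs with probability tending to one. If $T_j\ge t_n$ and (6) holds, Bernstein's inequality gives
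$$F(K(A_j,1);N(A_j))\le\exp\Bigl\{-\frac{t_n^2}{2vN(A_j)+2t_n/3}\Bigr\}=n^{-c_1+o(1)}\le\zeta .\qquad∎$$

### S4 Proof of Theorem 3

Let $P_n$ be the empirical measure. We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. For a class of VC dimension at most $d$ and $\kappa=d\log(2n+1)+\log(16/\zeta)$, each of
$$P(E)-P_n(E)\le2\sqrt{P(E)\kappa/n},\qquad P_n(E)-P(E)\le2\sqrt{P_n(E)\kappa/n}$$
holds for all $E$ in the class with probability at least $1-\zeta/4$. Together they imply
$$|P_n(E)-P(E)|\le2\sqrt{P(E)\kappa/n}+4\kappa/n.\tag{7}$$

Fix $x$ with $g^\star(x)=0$. With probability at least $1-\zeta$, (7) holds for all $A\in\mathfrak X$ containing $x$ and for their intersections with the fixed set $\{L=1,\ s\le s(x)\}$. Put $\xi=\sqrt{\kappa/(n\delta)}=\Delta/16\le1/32$. Take $A$ containing $x$, and let $p=P(A)$.

If $p<(1-\Delta)\delta$, then (7) and (1) give
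$$N(A)\le n\delta(1-13\xi)<n\delta(1-2\xi)\le m,$$
so $A$ accepts.

Otherwise $p\ge\delta/2$ and $r(A,s(x))\le\alpha-\Delta$. For both $A$ and its intersection, the right side of (7) is at most $4\xi p$. Hence $N(A)\le2np$ and $\alpha N(A)-K(A,s(x))\ge8\xi np$. Hoeffding's inequality gives
$$F(K(A,s(x));N(A))\le e^{-64\xi^2np}\le e^{-32\kappa}\le\zeta,$$
so $A$ again accepts.

Thus $\hat g(x)=0$. Integrating over $x$ proves the second claim. ∎

### S5 Proof of Theorem 4

**The capacity is positive and finite.** Fix $\theta^\circ\in(\alpha,1)$. Let $Q^\circ$ have $Z\equiv1$ and $Y\sim\mathrm{Bernoulli}(\theta^\circ)$. Let $W^\circ$ have the same $Y$-marginal, with $b(W^\circ)=\varepsilon^\circ$ and $u(W^\circ)=\beta\varepsilon^\circ$. Choose $\varepsilon^\circ\in(0,\delta')$ so small that all four entries of $W^\circ$ are positive. This pair satisfies (2), so $C<\infty$.

The feasible set is compact and KL is lower semicontinuous, so the minimum is attained. Conditioning on $Z$ in the chain rule gives
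$$C\ge\min\{\mathrm{kl}(\delta,\delta'),\ \delta\,\mathrm{kl}(\alpha,\beta)\}>0,\tag{8}$$
where $\mathrm{kl}$ is the Bernoulli divergence. The two terms correspond to the two alternatives for $W$ in (2).

We also use the method of types (Cover and Thomas, 2006, Section 11.1). There are at most $(n+1)^4$ empirical tables of $n$ observations. Under i.i.d. sampling from $W$, an empirical table $Q$ has probability between $(n+1)^{-4}e^{-n\mathrm{KL}(Q\|W)}$ and $e^{-n\mathrm{KL}(Q\|W)}$.

**Part (a).** Let $C_\varepsilon$ be the minimum obtained when the first two lines of (2) are relaxed to
$$|Q(Y=1)-W(Y=1)|\le\varepsilon,\qquad b(Q)\ge\delta-\varepsilon,\qquad u(Q)\ge\alpha b(Q)-\varepsilon .$$
Compactness and lower semicontinuity give $C_\varepsilon\uparrow C$ as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ with $C_\varepsilon>R$.

Fix $x$ with $g^\star_{\beta,\delta'}(x)=0$, and put $Y=L(X)\mathbf 1\{s(X)\le s(x)\}$. For each $A$ containing $x$, let $W_A$ and $Q_A$ be the population and empirical tables of $(Y,\mathbf 1\{X\in A\})$. By the definition of the oracle, $W_A$ satisfies the last line of (2).

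The variable $Y$ does not depend on $A$. So, outside a single event of probability at most $2e^{-2n\varepsilon^2}$, the first relaxed constraint holds for every such $A$.

If $A$ does not accept at $s(x)$, then $N(A)\ge m$ and, by Hoeffding's inequality,
$$K(A,s(x))\ge\alpha N(A)-\sqrt{n\lambda/2}.$$
By (1) and $\lambda=o(n)$, the table $Q_A$ then satisfies the other two relaxed constraints for all large $n$. Outside the exceptional event, this forces $\mathrm{KL}(Q_A\|W_A)\ge C_\varepsilon$. Hence
$$\mathbb P(\hat g(x)=1)\le2e^{-2n\varepsilon^2}+(n+1)^4e^{-n(C_\varepsilon-R)}\le e^{-2cn}$$
for some $c>0$ and all large $n$, uniformly over $x$ and the instance. Integrating over $x$ and applying Markov's inequality proves (a).

**Part (b).** Mix a minimizing pair with a small positive multiple of $(Q^\circ,W^\circ)$. By joint convexity of KL, we obtain tables $Q$ and $W$ with a common $Y$-marginal such that

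- $\mathrm{KL}(Q\|W)<R$, and all entries of $W$ are positive;
- $b(Q)\ge\delta$ and $u(Q)>\alpha b(Q)$;
- $b(W)<\delta'$ or $u(W)\le\beta b(W)$.

Let $M=\lfloor e^{Rn}\rfloor$ and $\mathcal X=\{0,1\}^{M+1}$, with points $(y,z_1,\dots,z_M)$. Set $L=y$, $s\equiv0$ and $A_j=\{z_j=1\}$.

Under $P_0$, draw $y$ from the common marginal and then draw the $z_j$ independently from $W(\cdot\mid y)$. The oracle for $P_0$ never calls the expert. Define $P_j$ in the same way, except that $z_j$ is drawn from $Q(\cdot\mid y)$.

We have $P_j(A_j)=b(Q)\ge\delta$, and $P_j$ and $P_0$ agree conditionally on $\{y=z_j=1\}$. So any router with $P_j(L=1,\hat g=0\mid A_j)\le\alpha$ satisfies
$$P_0(\hat g=1)\ge u(W)\Bigl(1-\frac{\alpha b(Q)}{u(Q)}\Bigr)=:c_0>0 .$$
For an RCPAC efficient algorithm, the event $\{P_0(\hat g=1)\ge c_0\}$ thus has probability at least $1-\gamma$ when the sample has law $P_j^n$, for each $j\ge1$. The same is then true under $\bar P=M^{-1}\sum_{j=1}^MP_j^n$.

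It remains to show that $\bar P$ approaches $P_0^n$ in total variation. This is the soft-covering argument of Wyner (1975), which we include for completeness. Let $\Lambda_j=dP_j^n/dP_0^n$. Under $P_0^n$, given the $y$-coordinates of the sample, the $\Lambda_j$ are i.i.d. with mean one.

Choose $R'$ strictly between $\mathrm{KL}(Q\|W)$ and $R$. Each truncated variable $\Lambda_j\mathbf 1\{\Lambda_j\le e^{nR'}\}$ has conditional variance at most $e^{nR'}$. Treating the truncated parts and the remainders separately gives
$$E_{P_0^n}\Bigl|\frac1M\sum_{j=1}^M\Lambda_j-1\Bigr|\le\sqrt{e^{nR'}/M}+2P_1^n(\Lambda_1>e^{nR'}).$$
The first term tends to zero because $R'<R$. The second tends to zero because $n^{-1}\log\Lambda_1\to\mathrm{KL}(Q\|W)$ in probability under $P_1^n$. Adjoining an independent random seed does not change total variation, so randomized algorithms are covered. ∎

### S6 Proof of Proposition 1

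For $r\in[\beta,\alpha]$, let $W_r$ be the table with $W_r(Y=1)=\beta$, $b(W_r)=\delta$ and $u(W_r)=\delta r$. As $\beta\uparrow\alpha$, its entries converge uniformly in $r$ to the positive entries of $\mathrm{Bernoulli}(\alpha)\otimes\mathrm{Bernoulli}(\delta)$. Each entry of $W_r-W_{r'}$ is $\pm\delta(r-r')$. Taylor expansion therefore gives
$$\mathrm{KL}(W_r\|W_{r'})=(1+o(1))\frac{\delta(r-r')^2}{2v(1-\delta)}.\tag{9}$$
The pair $(W_\alpha,W_\beta)$ satisfies (2), which gives the upper bound on $C$. The lower bound follows from (8).

Let $H=W_{(\alpha+\beta)/2}$ and
$$C_{\mathrm B}=\max\{\mathrm{KL}(H\|W_\beta),\ \mathrm{KL}(H\|W_\alpha)\}.$$
By (9), $C_{\mathrm B}$ has the stated size.

Now fix $\beta$ and $R>C_{\mathrm B}$. Take the instance $P_0$ of Section S5 with $W=W_\beta$, whose oracle never calls the expert. With probability tending to one, the sample frequency of $y=1$ is within $n^{-1/3}$ of $\beta$. Condition on such $y$-coordinates. Choose an empirical table $H_n$ that has this $Y$-marginal and lies within $O(n^{-1/3})$ of $H$.

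By Stirling's formula, each $A_j$ has empirical table $H_n$ with conditional probability $\exp\{-n\mathrm{KL}(H\|W_\beta)+o(n)\}$. These events are conditionally independent. Since $R>C_{\mathrm B}$, some $A_j$ has table $H_n$ with probability tending to one.

Under i.i.d. sampling from $W_\alpha$, the binomial rule accepts with probability at most $2\zeta\le2\gamma/M$. Under the same sampling, $H_n$ has probability $\exp\{-n\mathrm{KL}(H\|W_\alpha)+o(n)\}$, which exceeds $2\gamma/M$ for large $n$. So the counts given by $H_n$ are not accepted. The router therefore sends all of $A_j$ to the expert, and $P_0(A_j)=\delta$. ∎
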